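# How Deep Transformers Unlearn Denoising with Unlabeled Context, One Layer at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep transformers can denoise a token by averaging it with similar tokens in an unlabeled context, and gradient descent is known to find this mechanism quickly in Gaussian mixture classification. We ask whether a layer keeps the mechanism once it has learned it, and prove that in high dimension it does not. With all layers trained from zero and no regularization, every layer first learns to double the signal-to-noise ratio (SNR). The layers then switch, from first to last, to letting each token attend only to itself. Layer $l$ switches when $\log\log t=(\theta_l+o(1))\Lambda$, where $t$ is the iteration, $\Lambda$ is an explicit signal strength, and $1=\theta_0<\theta_1<\cdots$ are universal constants with $\theta_l=\log l+o(1)$. Each switch halves the output SNR. We also determine the risk of a downstream linear probe, which can rise from nearly zero to nearly one half while the training loss tends to zero.

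## 1 Introduction

Self-attention lets a transformer improve the representation of one token by using the others, and depth lets it do so repeatedly. Whether training produces such layers, and whether it preserves them, are basic questions about the features of deep models.

Several works address the first question. Wang et al. (2025) constructed attention-only networks whose layers raise the SNR. Li et al. (2026) proved that a one-layer transformer trained on a diffusion loss learns to average tokens from the same mixture component. Closest to us, Anonymous (2026) studied a deep attention-only transformer trained to classify a query with an unlabeled context. They showed that after two gradient steps every layer averages within classes and raises the SNR by a factor that can approach two. Their analysis covers a period in which the weights stay almost at the second iterate.

This paper addresses the second question. The classification loss in that model sees only the signal, and a residual layer has two ways to double the signal. It can **average** a token with its class, which leaves the noise nearly unchanged. It can also **copy** the token onto itself, which doubles the noise and ignores the context. Both give the same loss, so the choice is made by the optimizer. We determine that choice for every layer as a function of training time. Our contributions are as follows.

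- We follow the joint training of all layers of a deep softmax transformer, at depth up to logarithmic in the context length, over a period in which each attention matrix changes completely twice. Each layer first averages and later copies.
- We find the sharp time of every switch. About $(\log t)^{1/\Lambda}$ layers have stopped denoising after $t$ steps of gradient descent, and about $t^{1/\Lambda}$ after $t$ steps of normalized gradient descent.
- We give an asymptotically exact formula for the downstream risk. Each lost layer costs as much as dividing the number of downstream labels by sixteen.

Further related work is discussed in Appendix B.

## 2 Problem Setting

We use the token distribution, architecture, loss and initialization of Anonymous (2026).

**Definition 2.1.** *Let $N=2n\ge4$, $\boldsymbol\mu\in\mathbb R^d$, and $\mathbf P=\mathbf I-\boldsymbol\mu\boldsymbol\mu^\top/\|\boldsymbol\mu\|^2$. The label vector $\mathbf y\in\{\pm1\}^N$ is uniform subject to $\sum_i y_i=0$. The prompt $\mathbf X\in\mathbb R^{d\times N}$ has columns*
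$$\mathbf x_i=y_i\boldsymbol\mu+\boldsymbol\xi_i,$$
*where the $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf P)$ are independent of each other and of $\mathbf y$. The last column is the query.*

Anonymous (2026) state their problem with independent labels, but use an equal split in their SNR analysis (their Appendix E.2) and in their experiments with this architecture. We use the equal split throughout.

**Deep transformer model.** Set $\mathbf H_0=\mathbf X$ and, with softmax applied to columns,
$$\mathbf S_l=\mathrm{Softmax}(\mathbf H_l^\top\mathbf W_l\mathbf H_l),\qquad \mathbf H_{l+1}=\mathbf H_l(\mathbf I+\mathbf S_l),\qquad l=0,\dots,L.$$
Let $\mathbf h_l$ be the last column of $\mathbf H_l$, and define
$$\mathrm{SNR}_l=\frac{\|(\mathbf I-\mathbf P)\mathbf h_l\|}{\|\mathbf P\mathbf h_l\|}.$$
Averaging corresponds to $\mathbf S_l=\boldsymbol\Pi$, where $\Pi_{ij}=\mathbb 1\{y_i=y_j\}/n$. Copying corresponds to $\mathbf S_l=\mathbf I$.

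**Training.** The loss is $\mathcal L=\mathbb E\,\ell(y_N\mathbf v^\top\mathbf h_{L+1})$ with $\ell(z)=\log(1+e^{-z})$. All parameters $\Theta=(\mathbf v,\mathbf W_0,\dots,\mathbf W_L)$ start at zero and follow
$$\Theta^{(t+1)}=\Theta^{(t)}-\eta_t\nabla\mathcal L(\Theta^{(t)}).$$
We treat gradient descent (GD), where $\eta_t=\eta$, and normalized gradient descent (NGD), where $\eta_t=\eta/\mathcal L(\Theta^{(t)})$. Put $\bar u(t)=\log t$ for GD and $\bar u(t)=t$ for NGD. The signal strength and the rescaled time are
$$\Lambda=\frac{N\|\boldsymbol\mu\|^4}{\sigma^4(d-1)},\qquad \tau(t)=\frac{\log\bar u(t)}{\Lambda}\quad(t\ge3).$$

## 3 Main Results

The switching times come from a sequence of scalar differential equations with no parameters.

**Definition 3.1.** *Let $\psi(r,b)=1+r(e^{rb}-1)$. Given $\theta_0,\dots,\theta_{l-1}$, put*
$$K_l(\tau)=\#\{0\le k<l:\theta_k>\tau\},\qquad \bar r_l(\tau)=4^{-K_l(\tau)}.$$
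*Then $\theta_l$ is the blow-up time of the solution of*
$$\gamma_l'(\tau)=\psi\big(\bar r_l(\tau),\gamma_l(\tau)\big),\qquad\gamma_l(0)=0.\tag{3.1}$$

The equations can be solved piecewise in closed form, giving
$$\theta_0=1,\qquad\theta_1=1+\Big(\frac{4e^{-3/16}-1}{3}\Big)^4\approx1.355,\qquad\theta_2\approx1.605.$$
Lemma F.1 shows that the sequence is strictly increasing and that $\theta_l=\log l+o(1)$.

**Condition 3.2.** *Fix any positive values of $\eta$ and $\|\boldsymbol\mu\|$. Let $\omega=\min\{N,\Lambda\}$, and let $T$ be a training horizon with $\tau(T)\ge\theta_L+1$. Suppose that*

1. *$\omega\ge\omega_0$ for a large constant $\omega_0=\omega_0(\eta,\|\boldsymbol\mu\|)$, and $\Lambda\ge\log\log\log N$;*
2. *$L\le c_0\log\omega$ for a small absolute constant $c_0>0$;*
3. *$d\ge(N\bar u(T))^{C_0(L+1)^2}$ for a large absolute constant $C_0$.*

The step size need not be small. At fixed depth, the dimension required for GD is polynomial in $N$ and $\log T$.

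**Layer-wise loss of denoising.** Our main theorem describes every layer outside a narrow window around its switch.

**Theorem 3.3.** *Assume Condition 3.2 and put $\varepsilon=\omega^{-1/10}$. For GD or NGD, consider the iterations $t\le T$ with $\tau(t)\ge\varepsilon$. They satisfy $\mathcal L(\Theta^{(t)})\le t^{-1/2}$. With probability at least $1-\exp(-d^{1/4})$ over a fresh prompt, the following hold for all these $t$ and all $0\le l\le L$.*

- *(Averaging.) If $\tau(t)\le\theta_l-\varepsilon$, then*
$$\|\mathbf S_l^{(t)}-\boldsymbol\Pi\|_1\le\varepsilon,\qquad\Big|\frac{\mathrm{SNR}^{(t)}_{l+1}}{\mathrm{SNR}^{(t)}_l}-2\Big|\le\varepsilon.$$
- *(Copying.) If $\tau(t)\ge\theta_l+\varepsilon$, then*
$$\|\mathbf S_l^{(t)}-\mathbf I\|_1\le\varepsilon,\qquad\Big|\frac{\mathrm{SNR}^{(t)}_{l+1}}{\mathrm{SNR}^{(t)}_l}-1\Big|\le\varepsilon.$$

*Here $\|\cdot\|_1$ is the largest $\ell^1$ norm of a column.*

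The SNR gain of the whole network therefore descends the staircase $2^{L+1},2^L,\dots,2,1$. Since $e^{\theta_l}\sim l$, for large $\tau(t)$ the number of copying layers is asymptotic to $\min\{\bar u(t)^{1/\Lambda},L+1\}$.

The process can finish in polynomial time and dimension. Fix $L$, and take $\Lambda=\sqrt{\log\log N}$, $T=N$, and $d$ a sufficiently large power of $N$. Then GD learns and unlearns denoising in every layer within $N^{o(1)}$ iterations.

For $\|\boldsymbol\mu\|=\Theta(1)$, the noise assumption of Anonymous (2026) amounts to $\Lambda\gtrsim9^LN$, and their proof covers horizons $T^*$ for which $T^*\exp(-c2^L)$ is small. Our first switch comes long after that period. Condition 3.2 allows their step size, their range of $\Lambda$, and $L=\lfloor c_0\log N\rfloor$, but it requires a much larger dimension. In return, even the averaging half of Theorem 3.3 extends to signals as weak as $\Lambda=\log\log\log N$.

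Large $N$ and $\Lambda$ make the switches sharp, but the drift toward copying needs neither.

**Proposition 3.4.** *Fix any even $N\ge4$, any $L\ge0$, and any positive $\Lambda$, $\eta$ and $\|\boldsymbol\mu\|$. For GD or NGD and every $l\le L$,*
$$\lim_{t\to\infty}\lim_{d\to\infty}\mathbb E\|\mathbf S_l^{(t)}-\mathbf I\|_1=0.$$

**Downstream tasks.** Freeze the network at iteration $t$ and collect the pairs $(\mathbf h_l,y_N)$ from $M$ independent prompts. Let $\widehat{\mathbf v}_l$ be their maximum-margin linear classifier through the origin, defined arbitrarily if they are not separable. This is the limiting direction of logistic regression (Soudry et al., 2018). Let $\mathrm{Risk}_l^{(t)}$ be its probability of error on a fresh prompt, averaged over the $M$ training prompts.

**Theorem 3.5.** *Assume Condition 3.2. Let $1\le M\le N$ and $0\le l\le L+1$. Suppose that $t\le T$, $\tau(t)\ge\varepsilon$, and $|\tau(t)-\theta_k|\ge\varepsilon$ for all $0\le k<l$. Then, with $\Phi$ the standard normal distribution function,*
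$$\Big|\mathrm{Risk}_l^{(t)}-\Phi\Big(-4^{K_l(\tau(t))}\sqrt{M\Lambda/N}\Big)\Big|\le\varepsilon.$$

For example, let $L\to\infty$ under Condition 3.2, with $\Lambda\le\sqrt N$ and $M=\lceil N/(4^{L+1}\Lambda)\rceil$. The risk on the output features tends to $0$ at $\tau(t)=1/2$ and to $1/2$ at $\tau(t)=\theta_L+1$. This happens although the downstream task is the training task itself.

## 4 Proof Sketch

**Part 1. Reduction.** By symmetry, $\mathbf W_l$ has one coefficient $A_l$ on the signal direction and one coefficient $B_l$ on its orthogonal complement. In high dimension the noise vectors are nearly orthogonal, so $B_l$ gives each token a bonus for attending to itself. The margin is reduced only by attention that leaks to the opposite class. Raising either coefficient reduces this leak, so both grow (Appendix C).

**Part 2. A common clock.** The leak decays at least like $\bar u(t)^{-2}$. While a layer still averages, it achieves this decay almost entirely through $A_l$. This forces $4^lA_l\approx\log\bar u(t)=\Lambda\tau(t)$ in every such layer (Appendix D.2).

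**Part 3. Successive blow-ups.** Most of the backpropagated factors cancel in the ratio of the two gradients of a layer. For $b_l=4^lB_l$, what remains is $db_l/d\tau\approx\psi(r_l,b_l)$, where $r_l$ is approximately the inverse squared SNR gain of the earlier layers. This is (3.1), and its blow-up is the switch to copying. Denoising in the earlier layers keeps $r_l$ small and so protects layer $l$. The protection is removed as those layers switch (Appendix D.3).

## 5 Conclusion

In this model, denoising with an unlabeled context is a phase of training. It is lost from the first layer upward on a universal schedule, while the training loss stays small. The results concern population gradients, balanced prompts, and horizons limited by Condition 3.2(3). We make no claim about $t\to\infty$ at fixed $d$. The constants have not been optimized, and we report no experiments. Extending the schedule to trained value matrices and layer normalization is a natural next step.

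## A Notation

We write $x=y\pm z$ for $|x-y|\le z$, entrywise for vectors, and $\Delta x_t=x_{t+1}-x_t$. The norm $\|\cdot\|_{\max}$ is the largest absolute entry. The letters $c$ and $C$ denote positive absolute constants.

The notation $\widetilde O(x)$ denotes a quantity of size at most $C'C^Lx$, where $C'$ depends only on $\eta$ and $\|\boldsymbol\mu\|$. Only finitely many such factors occur. We choose $c_0$ and $\omega_0$ so that each factor $C'C^L$ is at most $\omega^{1/100}$. We put $D=N\bar u(T)$, so that $D\ge Ne^\Lambda$ under Condition 3.2.

## B Related Work

**Denoising and unlabeled context.** Li et al. (2025) and Liu and Yang (2025) study how transformers exploit unlabeled examples in semi-supervised prompts. Smart et al. (2026) interpret deep attention as empirical Bayes denoising. Gabet et al. (2026) construct Bayes denoisers for Gaussian mixtures with infinitely long prompts. In that limit a token has no weight on itself, so the effect studied here is absent.

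**Transience and overtraining.** Singh et al. (2023, 2025) found that in-context learning can appear and later fade. Nguyen and Reddy (2025) explain this in a one-layer model through memorization and regularization. They use a high-dimensional limit with orthogonal tokens, and they find an exponential feedback in an attention parameter. Both ideas have counterparts here. Our model has no regularizer or finite training set, and its schedule arises from the interaction between layers. Springer et al. (2025) and Rofin et al. (2026) study how longer pretraining harms fine-tuning through increased sensitivity to parameter changes. Theorem 3.5 concerns frozen features.

**Implicit bias.** Tarzanagh et al. (2023) relate the token selection of one attention layer to a max-margin problem. The growth rates $\log t$ and $t$ of the readout are familiar from Soudry et al. (2018) and Nacson et al. (2019). The quantity $\Lambda$, with the sample size in place of $N$, also governs the risk of maximum-margin classifiers on Gaussian mixtures (Cao et al., 2021). Copying differs from the rank collapse of Dong et al. (2021), since it preserves all differences between tokens.

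## C Reduction to Scalar Parameters

### C.1 Symmetry

**Lemma C.1.** *The iterates have the form*
$$\mathbf v=\frac{u\boldsymbol\mu}{\|\boldsymbol\mu\|^2},\qquad\mathbf W_l=\frac{A_l\boldsymbol\mu\boldsymbol\mu^\top}{\|\boldsymbol\mu\|^4}+\frac{B_l\mathbf P}{\sigma^2(d-1)},$$
*and the coefficients follow*
$$\Delta u=-\eta_t\|\boldsymbol\mu\|^2\partial_u\mathcal L,\qquad\Delta A_l=-\eta_t\|\boldsymbol\mu\|^4\partial_{A_l}\mathcal L,\qquad\Delta B_l=-\frac N\Lambda\eta_t\|\boldsymbol\mu\|^4\partial_{B_l}\mathcal L.$$

*Proof.* The loss is invariant under $(\mathbf v,\mathbf W_l)\mapsto(\mathbf O\mathbf v,\mathbf O\mathbf W_l\mathbf O^\top)$ for every orthogonal $\mathbf O$ fixing $\boldsymbol\mu$. The gradient at a fixed point of this action is also fixed by it, and the fixed points are exactly the displayed parameters. The updates follow from the chain rule and the identities $u=\mathbf v^\top\boldsymbol\mu$, $A_l=\boldsymbol\mu^\top\mathbf W_l\boldsymbol\mu$ and $B_l=\sigma^2\mathrm{tr}(\mathbf P\mathbf W_l)$. ∎

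Let $\boldsymbol\Xi=[\boldsymbol\xi_1,\dots,\boldsymbol\xi_N]$ and $\mathbf G=\boldsymbol\Xi^\top\boldsymbol\Xi/(\sigma^2(d-1))$. As in Anonymous (2026), we expand the hidden tokens in the inputs. We have $\mathbf H_l=\mathbf X\mathbf C_l$, where $\mathbf C_0=\mathbf I$ and
$$\mathbf C_{l+1}=\mathbf C_l(\mathbf I+\mathbf S_l),\qquad\mathbf S_l=\mathrm{Softmax}\big(\mathbf C_l^\top(A_l\mathbf y\mathbf y^\top+B_l\mathbf G)\mathbf C_l\big).\tag{C.1}$$
The loss is $\mathbb E\,\ell(u\,m_{\mathbf G})$, where $m_{\mathbf G}=y_N\mathbf y^\top\mathbf C_{L+1}\mathbf e_N$.

### C.2 The orthogonal model

We call (C.1) with $\mathbf G=\mathbf I$ the *orthogonal model*. Throughout this subsection, all $A_l,B_l\ge0$. Starting from $\alpha_0=\delta_0=1$, define
$$a_l=\alpha_l^2\Big(A_l+\frac{B_l}N\Big),\qquad\beta_l=\delta_l^2B_l,\qquad w_l=\frac{e^{\beta_l}-1}n,\qquad q_l=e^{-2a_l+\beta_l/n},$$
$$Z_l=1+w_l+q_l,\qquad\lambda_l=\frac{q_l}{Z_l},\qquad\rho_l=\frac{w_l}{Z_l},$$
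$$\alpha_{l+1}=2(1-\lambda_l)\alpha_l,\qquad\delta_{l+1}=(1+\rho_l)\delta_l.\tag{C.2}$$
Thus $\lambda_l$ is the leak to the opposite class, and $\rho_l$ is the weight on copying.

**Lemma C.2.** *In the orthogonal model, $\mathbf C_l$ acts as $2^l$ on $\mathbf 1$, as $\alpha_l$ on $\mathbf y$, and as $\delta_l$ on $\{\mathbf 1,\mathbf y\}^\perp$. With $\bar\Pi_{ij}=\mathbb 1\{y_i\ne y_j\}/n$,*
$$\mathbf S_l=\rho_l\mathbf I+(1-\rho_l-\lambda_l)\boldsymbol\Pi+\lambda_l\bar{\boldsymbol\Pi}.$$
*Moreover, $q_l\le1$ and $1\le\delta_l\le\alpha_l\le2^l$.*

*Proof.* Assume the claims about $\mathbf C_l$, $\alpha_l$ and $\delta_l$. Since $\mathbf 1\perp\mathbf y$, the score matrix equals $\beta_l\mathbf I+(a_l-\beta_l/N)\mathbf y\mathbf y^\top$ plus a constant matrix. Its softmax is the stated $\mathbf S_l$, whose eigenvalues on the three subspaces are $1$, $1-2\lambda_l$ and $\rho_l$. Also, $\delta_l\le\alpha_l$ gives $q_l\le1$, and hence $1\le1+\rho_l\le2(1-\lambda_l)\le2$. This closes the induction. ∎

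In particular, $m_{\mathbf I}=\alpha_{L+1}$. Let $F(A,B)=\log\alpha_{L+1}$.

**Lemma C.3.** *The following hold.*

*(i) Each of $\alpha_l,\delta_l,a_l,\beta_l$ is nondecreasing in every coordinate of $(A,B)$. Also,*
$$\frac1{\lambda_l}-1=e^{2a_l}\,e^{-\beta_l/n}(1+w_l),\tag{C.3}$$
*and $e^{-\beta_l/n}(1+w_l)$ is nondecreasing in $\beta_l$ and at least $1$.*

*(ii) All partial derivatives of $F$ lie in $[0,(12N)^{L+1}]$, and $\partial_{A_l}F\ge2\lambda_l$. For some $E_l\ge0$,*
$$N\partial_{B_l}F=\Big[1+\frac{\delta_l^2}{\alpha_l^2}\Big(\frac{e^{\beta_l}}{1+w_l}-1\Big)\Big]\partial_{A_l}F+E_l.\tag{C.4}$$

*(iii) Under Condition 3.2, if $e^{\beta_k}\le2\omega^{1/4}$ for all $k>l$, then*
$$\partial_{A_l}F\le\widetilde O(1)\lambda_l,\qquad E_l\le\widetilde O(\omega^{-1/2})\,e^{\beta_l}\sum_{k>l}\partial_{A_k}F.$$

*Proof.* Regard $f=\log(2-2\lambda)$ and $g=\log(1+\rho)$ as functions of $(a,\beta)$, and put $\pi=e^\beta/(n(1+w))\in[1/n,1]$. Differentiation gives
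$$f_a=2\lambda,\qquad f_\beta=\frac{\pi-1/n}2f_a,\qquad g_a=\frac{2\lambda w}{Z+w},\qquad g_\beta=\frac{\pi-1/n}2g_a+\frac\pi{Z+w}.\tag{C.5}$$
All four derivatives lie in $[0,2]$, so the monotonicity in (i) follows by induction on $l$. Identity (C.3) is immediate, and the logarithmic derivative of $e^{-\beta/n}(1+w)$ is $\pi-1/n\ge0$.

Let $U_l,V_l,J_l,Q_l$ be the backpropagated derivatives of $F$ with respect to $\log\alpha_l,\log\delta_l,a_l,\beta_l$. Then $U_{L+1}=1$, $V_{L+1}=0$, and
$$J_l=U_{l+1}f_a+V_{l+1}g_a,\qquad Q_l=\frac{\pi_l-1/n}2J_l+\frac{\pi_lV_{l+1}}{Z_l+w_l},$$
$$U_l=U_{l+1}+2a_lJ_l,\qquad V_l=V_{l+1}+2\beta_lQ_l,$$
$$\partial_{A_l}F=\alpha_l^2J_l,\qquad\partial_{B_l}F=\alpha_l^2J_l/N+\delta_l^2Q_l.$$
All these quantities are nonnegative, and $U_l\ge1$. This proves $\partial_{A_l}F\ge2\lambda_l$ and (C.4), with
$$E_l=\frac{N\delta_l^2\pi_lV_{l+1}}{Z_l+w_l}\le2\cdot4^Le^{\beta_l}V_{l+1}.$$

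Put $Y_l=U_l+V_l$. We have $\lambda_l\le\min\{e^{-2a_l},1/(1+w_l)\}$. Therefore
$$J_l\le2\lambda_lY_{l+1},\qquad Q_l\le\frac{2\pi_lY_{l+1}}{1+w_l},\qquad Y_l\le\Big(2+\frac{4\beta_l\pi_l}{1+w_l}\Big)Y_{l+1},$$
where the last step uses $4ae^{-2a}\le1$. Since $\beta_l\le nw_l$, we obtain $Y_l\le3NY_{l+1}$, which gives the upper bound in (ii).

Under the hypothesis of (iii), $\beta_k\pi_k\le e^{2\beta_k}/n\le8\omega^{-1/2}\le1/4$ for $k>l$. Hence $Y_{l+1}\le3^L$ and $V_k\le2V_{k+1}+8\omega^{-1/2}J_k$. These imply the two bounds in (iii). ∎

### C.3 Finite dimension

Let $\mathcal G$ be the event $\|\mathbf G-\mathbf I\|_{\max}\le d^{-1/4}$. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le2N^2e^{-c\sqrt d}$.

**Lemma C.4.** *There is an absolute constant $C_1$ with the following property. Let $R\ge4^{L+1}N$, let $u$ and all $A_l,B_l$ lie in $[0,R]$, and suppose that $\zeta:=R^{C_1(L+1)}d^{-1/4}\le1/10$. On $\mathcal G$, every $\mathbf C_l$ and $\mathbf S_l$ is within $\zeta$ of its value in the orthogonal model, in the norm $\|\cdot\|_1$. Moreover, with $m=\alpha_{L+1}$,*
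$$\mathcal L=(1\pm\zeta)\ell(um),\qquad-\partial_u\mathcal L=(1\pm\zeta)m|\ell'(um)|,\qquad\nabla_{A,B}\mathcal L=u\,\partial_u\mathcal L\cdot(\nabla F\pm\zeta).$$

*Proof.* For every matrix $\mathbf G$, the matrix $\mathbf C_l$ is nonnegative with column sums $2^l$. On such matrices, one step of (C.1) has first and second derivatives in $(\mathbf C_l,A_l,B_l,\mathbf G)$ bounded by $(R(1+\|\mathbf G\|_{\max}))^C$. By the chain rule, the first and second derivatives of $\mathbf C_l$, $\mathbf S_l$ and $m_{\mathbf G}$ in $(A,B,\mathbf G)$ are bounded by
$$\big(R(1+\|\mathbf G\|_{\max})\big)^{C(L+1)}.$$
This also justifies differentiating under the expectation:
$$-\partial_u\mathcal L=\mathbb E\big[|\ell'(um_{\mathbf G})|\,m_{\mathbf G}\big],\qquad-\nabla_{A,B}\mathcal L=u\,\mathbb E\big[|\ell'(um_{\mathbf G})|\,\nabla_{A,B}m_{\mathbf G}\big].$$

On $\mathcal G$, replacing $\mathbf G$ by $\mathbf I$ changes $\mathbf C_l$, $\mathbf S_l$, $m_{\mathbf G}$, $um_{\mathbf G}$ and $\nabla_{A,B}m_{\mathbf G}$ by at most $R^{C(L+1)}d^{-1/4}$. The functions $\log\ell$ and $\log|\ell'|$ are 1-Lipschitz, so the relative changes in $\ell$ and $|\ell'|$ obey a bound of the same form.

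The entries of $\mathbf G$ are uniformly subexponential, so $\mathbb E(1+\|\mathbf G\|_{\max})^k\le N^2(Ck)^k$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $R^{C(L+1)}e^{-c\sqrt d}$ to each expectation. In comparison,
$$\min\{\ell(um),|\ell'(um)|\}\ge\tfrac12e^{-R^2}\ge\tfrac12e^{-d^{1/4}}.$$
After division by these quantities, the contribution of $\mathcal G^c$ is thus also at most $R^{C(L+1)}d^{-1/4}$. The claims follow for large $C_1$, using $m\ge1$ and $\nabla F=\nabla m/m$. ∎

## D Proofs of Theorem 3.3 and Proposition 3.4

We assume Condition 3.2, except in the proof of Proposition 3.4. Take $R=D^{6(L+1)}$ in Lemma C.4. By choosing $C_0$ large, we can make $\zeta$ smaller than any fixed power of $R^{-(L+1)}$.

### D.1 The readout and a monotone trajectory

Define the effective step size, its running total, and an internal clock by
$$s_t=\|\boldsymbol\mu\|^2u_t\Delta u_t,\qquad\Sigma_t=1+\sum_{j<t}s_j,\qquad\tau_t=\frac{\log\Sigma_t}{2\Lambda}.$$
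Whenever Lemma C.4 applies, Lemma C.1 gives
$$\Delta A_l=s_t(\partial_{A_l}F\pm\zeta),\qquad\Delta B_l=\frac N\Lambda s_t(\partial_{B_l}F\pm\zeta).\tag{D.1}$$
We remove the errors by defining
$$\widehat A_l^{(t)}=\sum_{j<t}s_j\,\partial_{A_l}F(A^{(j)},B^{(j)}),\qquad\widehat B_l^{(t)}=\frac N\Lambda\sum_{j<t}s_j\,\partial_{B_l}F(A^{(j)},B^{(j)}).$$

**Lemma D.1.** *Up to time $T$, all of $u,A_l,B_l,\widehat A_l,\widehat B_l$ lie in $[0,R]$. The sequences $\widehat A_l,\widehat B_l$ are nondecreasing and are within $D^4\zeta$ of $A_l,B_l$. Moreover,*
$$0\le s_t\le\widetilde O(1)\Sigma_t,\qquad\Delta\tau_t=\widetilde O(1/\Lambda),\qquad\tau_t=\tau(t)+\widetilde O(1/\Lambda)\quad(t\ge3).$$

*Proof.* We use induction on $t$, so Lemma C.4 applies at all earlier times. Put $\nu=\eta\|\boldsymbol\mu\|^2$ and $\bar m=2^{L+1}$. For $z\ge0$ we have $e^{-z}/2\le|\ell'(z)|\le\ell(z)\le e^{-z}$.

For NGD, this gives $\nu/4\le\Delta u\le2\nu\bar m$. For GD, it gives
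$$\frac\nu4e^{-\bar mu}\le\Delta u\le2\nu\bar me^{-u}.$$
Under GD, therefore, $e^{\bar mu}$ grows by at least $\nu/4$ per step, and a step that starts above the level $\log t$ has size at most $2\nu\bar m/t$. It follows that
$$\bar m^{-1}\log(1+\nu t/4)\le u_t\le\log t+4\nu\bar m.\tag{D.2}$$
The lower bound also holds for NGD. For both algorithms and $t\ge3$, the quantities $1+u_t$ and $\bar u(t)$ agree up to a factor $\widetilde O(1)$.

Next,
$$u_t(u_t-2\nu\bar m)\le2\sum_{j<t}u_j\Delta u_j\le u_t^2.$$
So $\Sigma_t$ and $(1+u_t)^2$ also agree up to a factor $\widetilde O(1)$. This proves the three displayed claims of the lemma, and shows that $\Sigma_t\le D^3$.

By Lemma C.3(ii), the hatted sequences are nondecreasing. By (D.1), they differ from the true sequences by at most $N\Sigma_t\zeta\le D^4\zeta$. Both are at most $2N\Sigma_t(12N)^{L+1}\le R$.

It remains to check nonnegativity. Since $s_0=0$, the attention parameters vanish for $t\le1$. At the origin, $m=1$, $\partial_{A_l}F=1$ and $\partial_{B_l}F=1/N$. Thus $u_1\in[\nu/4,2\nu]$ and $\Delta u_1\ge\nu e^{-2\nu}/4$, so $s_1$ is at least a positive constant depending on $\eta$ and $\|\boldsymbol\mu\|$. For $t\ge2$ we have $\widehat A_l\ge s_1$ and $\widehat B_l\ge s_1/\Lambda$, and both exceed $D^4\zeta$. ∎

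In Sections D.2 and D.3, the quantities in (C.2) are evaluated at $(\widehat A^{(t)},\widehat B^{(t)})$. In particular, $\alpha_l,\delta_l,a_l,\beta_l,w_l$ are nondecreasing in $t$. By (C.5), the functions
$$\log\alpha_l,\quad\log\delta_l,\quad a_l,\quad\beta_l,\quad\log(1+w_l),\quad\log\lambda_l$$
are $R^{C(L+1)}$-Lipschitz on $[0,R]^{2L+2}$. Their values at the true iterate therefore differ from the hatted values by at most $D^{-2}$.

We rescale by setting
$$z_l=\frac{4^l\widehat A_l}\Lambda,\qquad b_l=4^l\widehat B_l,\qquad p_l=\frac{\alpha_l^2}{4^l},\qquad r_l=\frac{\delta_l^2}{4^l}=\prod_{k<l}\Big(\frac{1+\rho_k}2\Big)^2.$$
Then $a_l=p_l(\Lambda z_l+b_l/N)$, $\beta_l=r_lb_l$, and $4^{-L}\le r_l\le p_l\le1$.

Call layer $l$ **quiet** if $e^{\beta_l}\le\omega^{1/4}$. A quiet layer has $\rho_l\le w_l\le2\omega^{-3/4}$, and was quiet at all earlier times.

### D.2 A common clock for the layers

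**Lemma D.2.** *The following hold up to time $T$.*

*(i) $\lambda_l(t)\le1/\Sigma_t$, and hence $1-p_l(t)\le2L/\Sigma_t$.*

*(ii) If $w_l(t)\le\omega$, then $z_l(t)\ge\tau_t-\omega^{-1/2}$.*

*(iii) If all layers $k>l$ are quiet at time $t$, then*
$$\Delta z_l(t)\le\widetilde O(1/\Lambda)\frac{s_t}{\Sigma_t}=\widetilde O(1/\Lambda),\qquad z_l(t+1)\le\tau_{t+1}+\omega^{-1/2}.$$

*Proof.* (i) Lemma C.3(ii) gives $\Delta a_l\ge\Delta\widehat A_l\ge s_t\lambda_l$, where a factor of two absorbs the passage to hatted values. By (C.3) and $\lambda_l\le1/2$,
$$\Delta(1/\lambda_l)\ge(1/\lambda_l-1)\cdot2s_t\lambda_l\ge s_t.$$
Summing proves the first claim. The second follows from $p_l=\prod_{k<l}(1-\lambda_k)^2$.

(ii) Here $b_l/N\le4^L\log(1+n\omega)/N\le1$. Part (i) and (C.3) give $\Sigma_t\le1/\lambda_l\le3\omega e^{2\Lambda z_l+2}$. Take logarithms and use $\Lambda\ge\omega$.

(iii) At all times up to $t$, Lemma C.3(iii) gives $\Lambda\Delta z_l\le\widetilde O(1)s\lambda_l$. With (i), this proves the step bound. It also gives $\Lambda z_l\le\widetilde O(1)\Sigma$, and therefore $(1-p_l)\Lambda z_l=\widetilde O(1)$. Consequently
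$$\lambda_l\le e^{-2p_l\Lambda z_l}\le e^{\widetilde O(1)}e^{-2\Lambda z_l}.$$
Since $\Lambda\Delta z_l=\widetilde O(1)$, it follows that $\Delta e^{2\Lambda z_l}\le e^{\widetilde O(1)}s$. Summing and taking logarithms gives $z_l(t+1)\le\tau_{t+1}+\widetilde O(1/\Lambda)$. ∎

**Lemma D.3.** *At every step,*
$$\Delta z_l\le2\cdot16^L\big(e^{-\beta_l}+1/n\big)\Delta\beta_l.\tag{D.3}$$
*Suppose further that layers $l,\dots,L$ are quiet at all times before $t^*$, and that $\tau_{t^*}\le\theta_L+1$. Then for $t<t^*$,*
$$\Delta b_l=\psi(r_l,b_l)\Delta z_l+\mathrm{err}_t,\qquad\sum_{t<t^*}|\mathrm{err}_t|=\widetilde O(\omega^{-1/4}).\tag{D.4}$$
*In particular, $\Delta b_l=\widetilde O(\omega^{-1/4})$ at each of these steps.*

*Proof.* Identity (C.4) gives
$$\Delta b_l=\Big[1+\frac{r_l}{p_l}\Big(\frac{e^{\beta_l}}{1+w_l}-1\Big)\Big]\Delta z_l+\frac{4^ls_tE_l}\Lambda,$$
where the bracket and $E_l$ are evaluated at the true iterate. In terms of hatted values, the bracket is at least $\frac124^{-L}e^{\beta_l}/(1+w_l)$. Since $\Delta\beta_l\ge4^{-L}\Delta b_l$, we obtain (D.3).

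For (D.4), Lemmas D.2(iii) and F.1 give $z_k(t^*)\le\theta_L+2=\widetilde O(1)$ for all $k\ge l$. There are three errors to sum.

- Passing to hatted values and dropping $w_l$ changes the bracket by $O(\omega^{-1/2})$. The total cost is $\widetilde O(\omega^{-1/2})$.
- Replacing $r_l/p_l$ by $r_l$ changes the bracket by at most $(1-p_l)\omega^{1/4}$. By Lemma D.2, the total cost is $\widetilde O(\omega^{1/4}/\Lambda)\sum_ts_t/\Sigma_t^2$. The sum is $\widetilde O(1)$, because $s_t/\Sigma_t^2\le\widetilde O(1)(1/\Sigma_t-1/\Sigma_{t+1})$.
- By Lemma C.3(iii), the terms containing $E_l$ sum to at most $\widetilde O(\omega^{-1/4})\sum_{k>l}z_k(t^*)$.

This proves (D.4). The last claim follows from $\psi(r_l,b_l)\le\omega^{1/4}$ and $\Delta z_l=\widetilde O(1/\Lambda)$. ∎

### D.3 The switching times

Put $\varepsilon_l=(l+1)\omega^{-1/9}$, so that $\varepsilon_{-1}=0$. By Lemma F.1, the intervals $[\theta_l-\varepsilon_l,\theta_l+\varepsilon_l]$ for $0\le l\le L$ are disjoint and increasing.

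**Lemma D.4.** *For $t\le T$ and $0\le l\le L$:*

*(a) if $\tau_t\le\theta_l-\varepsilon_l$, then layer $l$ is quiet at time $t$;*

*(b) if $\tau_t\ge\theta_l+\varepsilon_l$, then $w_l(t)>\omega$.*

*Proof.* For the layer under consideration, we measure progress along (3.1) by
$$\phi_t=\gamma_l^{-1}(b_l(t))\in[0,\theta_l).$$
The right derivative of $\gamma_l$ is nondecreasing and at least $1$. Hence
$$\frac{\Delta b_l(t)}{\psi(\bar r_l(\phi_{t+1}),b_l(t+1))}\le\Delta\phi_t\le\frac{\Delta b_l(t)}{\psi(\bar r_l(\phi_t),b_l(t))}\le\Delta b_l(t).\tag{D.5}$$
We also use the following bounds, valid for $0<r\le1$ and $b\ge0$:
$$0\le\partial_b\log\psi\le1,\qquad0\le r\,\partial_r\log\psi\le1+rb.\tag{D.6}$$

**No early switch.** Suppose that (a) first fails at time $t^*$, in layer $l$. By minimality, layers $l,\dots,L$ are quiet before $t^*$, so (D.4) applies. For $t<t^*$, every layer $k<l$ with $\theta_k>\tau_t+\varepsilon_{l-1}$ is also quiet. The product formula for $r_l$ gives
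$$r_l(t)\le\big(1+\widetilde O(\omega^{-3/4})\big)\,\bar r_l(\tau_t+\varepsilon_{l-1}).$$
At a step with $\phi_t>\tau_t+\varepsilon_{l-1}$, equations (D.4)–(D.6) and $\beta_l\le\log\omega$ therefore give
$$\Delta\phi_t\le(1+\omega^{-1/2})\Delta z_l(t)+|\mathrm{err}_t|.$$

Let $t'\le t^*$ be the last time with $\phi_{t'}\le\tau_{t'}+\varepsilon_{l-1}$. It exists because $\phi_0=\tau_0=0$. If $t'<t^*$, the step at $t'$ raises $\phi$ by $\widetilde O(\omega^{-1/4})$, and we sum the preceding inequality over the later steps. Lemma D.2 gives $z_l(t^*)-z_l(t')\le\tau_{t^*}-\tau_{t'}+2\omega^{-1/2}$. Whether or not $t'<t^*$, we obtain
$$\phi_{t^*}\le\tau_{t^*}+\varepsilon_{l-1}+\widetilde O(\omega^{-1/4})\le\theta_l-\omega^{-1/9}+\widetilde O(\omega^{-1/4})\le\theta_l-\omega^{-1/4}.$$
By Lemma F.1,
$$\beta_l(t^*)\le b_l(t^*)\le\gamma_l(\theta_l-\omega^{-1/4})=\tfrac14\log\omega.$$
So layer $l$ is quiet at $t^*$, a contradiction. This proves (a).

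**Leaving the quiet phase.** We prove (b) by induction on $l$. By monotonicity, it suffices to consider the first time $t^*$ with $\tau_{t^*}\ge\theta_l+\varepsilon_l$. Lemma D.1 gives $\tau_{t^*}\le\theta_L+1$. Suppose that $w_l(t^*)\le\omega$.

By (a), all layers above $l$ are quiet before $t^*$. Lemma D.2 gives
$$|z_l(t)-\tau_t|\le\omega^{-1/2}\quad(t\le t^*),\qquad\Delta z_l(t)=\widetilde O(1/\Lambda)\quad(t<t^*).\tag{D.7}$$
By the induction hypothesis, $1-\rho_k(t)\le2/\omega$ whenever $k<l$ and $\theta_k\le\tau_t-\varepsilon_{l-1}$. Thus
$$\bar r_l(\tau_t-\varepsilon_{l-1})\le\big(1+\widetilde O(1/\omega)\big)r_l(t).$$

Let $t^\circ$ be the first time at which layer $l$ is not quiet, or $t^*$ if that comes earlier. At a step $t<t^\circ$ with $\phi_{t+1}\le\tau_t-\varepsilon_{l-1}$, equations (D.4)–(D.6) give
$$\Delta\phi_t\ge\big(1-\widetilde O(\omega^{-1/4})\big)\Delta z_l(t)-|\mathrm{err}_t|.$$
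Sum this over the steps before $t^\circ$ that follow the last one with $\phi_{t+1}>\tau_t-\varepsilon_{l-1}$, or over all of them if there is no such step. With (D.7), this yields
$$\phi_{t^\circ}\ge\tau_{t^\circ}-\varepsilon_{l-1}-\widetilde O(\omega^{-1/4}).$$
Since $\phi_{t^\circ}<\theta_l$, we conclude that $t^\circ<t^*$ and
$$z_l(t^*)-z_l(t^\circ)\ge\tfrac12\omega^{-1/9}.\tag{D.8}$$

**Completing the switch.** For $t^\circ\le t\le t^*$ we have
$$\tfrac14\log\omega<\beta_l(t)\le\log(1+n\omega)\le2\log N.$$
Call a step in this period a *jump* if $\Delta\beta_l>e^{\beta_l/2}$. Four jumps would raise $\beta_l$ successively above $\omega^{1/8}$, $4\omega$, $(\log\log N)^2$ and $(\log N)^2$. The third bound uses $\omega\ge\log\log\log N$. So there are at most three jumps, and by (D.7) they add $\widetilde O(1/\Lambda)$ to $z_l$.

At every other step,
$$e^{-\beta_l}\Delta\beta_l\le e^{-\beta_l/2}\min\{1,\Delta\beta_l\}\le3\big(e^{-\beta_l(t)/2}-e^{-\beta_l(t+1)/2}\big).$$
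Summing (D.3) over these steps gives
$$z_l(t^*)-z_l(t^\circ)\le\widetilde O\Big(\omega^{-1/8}+\frac{\log N}N+\frac1\Lambda\Big)=\widetilde O(\omega^{-1/8}).$$
This contradicts (D.8), because $1/8-1/100>1/9$. ∎

### D.4 Proof of Theorem 3.3

We have $\varepsilon_L\le\varepsilon/2$ and $|\tau_t-\tau(t)|\le\varepsilon/2$. For $\tau(t)\ge\varepsilon$, Lemma D.2(i) gives $\lambda_l\le e^{-\Lambda\varepsilon}\le1/\omega$ in every layer. Lemma D.4 gives
$$\rho_l=O(\omega^{-3/4})\ \text{ if }\tau(t)\le\theta_l-\varepsilon,\qquad1-\rho_l=O(1/\omega)\ \text{ if }\tau(t)\ge\theta_l+\varepsilon.\tag{D.9}$$
Up to constant factors, these bounds also hold at the true iterate, where we evaluate all quantities from now on.

In particular, $m\ge0.9\,\bar m$. Lemma C.4 and (D.2) give
$$\mathcal L(\Theta^{(t)})\le2(1+\nu t/4)^{-0.9}\le t^{-1/2},$$
since $t\ge e^{\Lambda\varepsilon}$ is large.

The event $\mathcal G$ does not depend on $t$, and it has probability at least $1-\exp(-d^{1/4})$. On this event, Lemmas C.2 and C.4 and (D.9) give both claims about $\mathbf S_l$.

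In the orthogonal model, the squared norm of the last column of $\mathbf C_l$ is
$$\kappa_l^2=\Big(1-\frac2N\Big)\delta_l^2+\frac{\alpha_l^2+4^l}N=\big(1+\widetilde O(1/N)\big)\delta_l^2.\tag{D.10}$$
In the true model,
$$\mathbf h_l=(\mathbf y^\top\mathbf C_l\mathbf e_N)\boldsymbol\mu+\boldsymbol\Xi\mathbf C_l\mathbf e_N,\qquad\|\mathbf P\mathbf h_l\|^2=\sigma^2(d-1)\,\mathbf e_N^\top\mathbf C_l^\top\mathbf G\mathbf C_l\mathbf e_N.$$
Hence, on $\mathcal G$,
$$\mathrm{SNR}_l=\big(1+\widetilde O(1/\omega)\big)\frac{\alpha_l}{\delta_l}\cdot\frac{\|\boldsymbol\mu\|}{\sigma\sqrt{d-1}}.$$
By (C.2), consecutive SNRs have ratio $2(1-\lambda_l)/(1+\rho_l)+\widetilde O(1/\omega)$. Equation (D.9) completes the proof. ∎

### D.5 Proof of Proposition 3.4

Fix $t$ and let $d\to\infty$. By induction and Lemma C.4, the iterates converge to those of the recursion with $\zeta=0$. The lemma applies at every step because the attention parameters vanish for $t\le1$ and have positive limits for $t\ge2$.

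For the limiting recursion, the bounds on $\Delta u$ in Lemma D.1 and the proof of Lemma D.2(i) use no part of Condition 3.2. They give $\Sigma_t\to\infty$ and $\lambda_l\to0$. Since $\alpha_l,\delta_l\le2^l$, identity (C.3) forces $A_l+B_l\to\infty$.

The bracket in (C.4) is at least $1$, so $B_l\ge A_l/\Lambda$ at all times. Therefore $\beta_l\ge B_l\to\infty$ and $\rho_l\to1$. Lemmas C.2 and C.4 finish the proof. ∎

## E Proof of Theorem 3.5

We show that every training example is a support vector, a standard feature of high-dimensional classification (Hsu et al., 2021; Cao et al., 2021). Write $\iota$ for any quantity of size at most $D^{C(L+1)^2}d^{-1/5}$. For large $C_0$, all such quantities below are smaller than $1/\omega$.

Index the training prompts by $j=1,\dots,M$ and the test prompt by $j=0$. Let $\mathbf g_j$ be the signed feature $y_N\mathbf h_l$ of prompt $j$, and put $\varsigma=\sigma^2\sqrt{d-1}$. Thus $\|\boldsymbol\mu\|^2=\varsigma\sqrt{\Lambda/N}$. By Bernstein's inequality and a union bound, the following hold with probability at least $1-1/d$:

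- the event $\mathcal G$ occurs for every prompt;
- any two noise vectors from different prompts have inner product at most $\varsigma\log d$ in absolute value.

On this event, Lemma C.4 gives
$$\mathbf g_j=(\alpha_l\pm\zeta)\boldsymbol\mu+\kappa_l\bar{\boldsymbol\xi}_j+\boldsymbol\Xi^{(j)}\mathbf c_j,\qquad\|\mathbf c_j\|_1\le\zeta.$$
Here $\kappa_l\bar{\boldsymbol\xi}_j$ is the signed noise combination with the coefficients of the orthogonal model. Those coefficients do not depend on the noise, so unconditionally the $\bar{\boldsymbol\xi}_j$ are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf P)$ vectors. Expanding the inner products gives, for $j\ne k$,
$$\langle\mathbf g_j,\mathbf g_k\rangle=\alpha_l^2\|\boldsymbol\mu\|^2+\kappa_l^2\langle\bar{\boldsymbol\xi}_j,\bar{\boldsymbol\xi}_k\rangle+\varsigma\iota,\qquad\|\mathbf g_j\|^2=(1+\iota)\kappa_l^2\varsigma\sqrt{d-1}.$$

The off-diagonal inner products are at most $\varsigma D^C\log d$ in absolute value. The training Gram matrix $\boldsymbol\Gamma$ is therefore a positive multiple of a matrix within $\iota$ of $\mathbf I$ in the norm $\|\cdot\|_1$. So the entries of $\boldsymbol\Gamma^{-1}\mathbf 1$ are positive and agree up to factors $1+\iota$.

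The vector $\sum_j(\boldsymbol\Gamma^{-1}\mathbf 1)_j\mathbf g_j$ has inner product $1$ with every signed training feature, and its coefficients are positive. By the KKT conditions, it is the maximum-margin classifier. Its signed score on the test prompt is a positive multiple of
$$M\alpha_l^2\sqrt{\Lambda/N}+\frac{\kappa_l^2}\varsigma\Big\langle\bar{\boldsymbol\xi}_0,\sum_{j=1}^M\bar{\boldsymbol\xi}_j\Big\rangle+\iota.$$

The middle term is distributed as $\kappa_l^2\sqrt{M\chi^2_{d-1}/(d-1)}$ times an independent standard normal variable. Concentration of $\chi^2_{d-1}$ and the boundedness of the normal density give
$$\mathrm{Risk}_l^{(t)}=\Phi\Big(-\frac{\alpha_l^2}{\kappa_l^2}\sqrt{M\Lambda/N}\Big)+\iota.$$
By (C.2), (D.9), (D.10) and $\lambda_k=O(1/\omega)$,
$$\frac{\alpha_l^2}{\kappa_l^2}=\big(1+\widetilde O(\omega^{-3/4})\big)4^{K_l(\tau(t))}.$$
The theorem follows because $x\mapsto\Phi(-e^x)$ is 1-Lipschitz. ∎

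## F Auxiliary Lemma

**Lemma F.1.** *Set $\theta_{-1}=0$. The numbers $\theta_l$ are finite and strictly increasing, and $\gamma_l(\tau)=-\log(\theta_l-\tau)$ on $[\theta_{l-1},\theta_l)$. Moreover,*
$$e^{\theta_l}\le2l+3,\qquad\theta_{l+1}-\theta_l\ge\frac1{e(2l+3)},\qquad\lim_{l\to\infty}\frac{e^{\theta_l}}l=1.$$

*Proof.* Assume inductively that $0<\theta_k-\theta_{k-1}\le e^{-\theta_{k-1}}\le1$ for $0\le k<l$. On $[\theta_{k-1},\theta_k)$ we have $\bar r_l=4^{k-l}\le1/4$. As long as $\tau\le\theta_{l-1}$ and $\gamma_l(\tau)\le\tau+1$, integrating (3.1) gives
$$0\le\gamma_l(\tau)-\tau\le\sum_{k=0}^{l-1}4^{k-l}e^{-\theta_{k-1}}e^{(\theta_{k-1}+2)/4}\le\frac{\sqrt e}3<1.\tag{F.1}$$
By continuity, (F.1) holds on all of $[0,\theta_{l-1}]$.

After $\theta_{l-1}$ the equation is $\gamma_l'=e^{\gamma_l}$. This gives the formula for $\gamma_l$, together with
$$\theta_l-\theta_{l-1}=e^{-\gamma_l(\theta_{l-1})}\in\big[e^{-1-\theta_{l-1}},\,e^{-\theta_{l-1}}\big],$$
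which closes the induction.

Since $e^x-1\le2x$ on $[0,1]$, we get $e^{\theta_l}-e^{\theta_{l-1}}\le2$. The two stated inequalities follow, and the second shows that $\theta_l\to\infty$. The sum in (F.1) then tends to zero as $l\to\infty$, so $\theta_l-\theta_{l-1}=(1+o(1))e^{-\theta_{l-1}}$. Hence $e^{\theta_l}-e^{\theta_{l-1}}\to1$, which proves the limit. ∎
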